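# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE FOR THE INFEASIBLE PRIMAL-DUAL ALGORITHM IN TV-TYPE IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm of Hintermüller and Stadler for discrete, locally smoothed $\ell_r$-total variation (TV) problems, $2\le r<\infty$, is reconsidered. Its local superlinear convergence is derived, under the original assumptions, from one Taylor expansion and one inequality for $2\times2$ matrices. Neither generalized derivatives nor convergence theorems for Newton-type methods are used. The inequality states that the damping built into the algorithm changes a block by no more than the asymmetry of that block. The same argument gives the Q-order, which is at least $2$ for $r=2$ and for $r\ge3$, and at least $r-1$ in between. It also shows that the primal iterates by themselves converge Q-superlinearly, and that the initial dual variable may range over any bounded set if the initial image is close enough to the solution.

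**Key words.** image restoration, total variation, primal-dual Newton method, local convergence, Huber function

**AMS subject classifications.** 49M15, 65K05, 94A08

## 1. Introduction.

Total variation regularization, which goes back to [10], recovers edges well but leads to nonsmooth minimization problems. Newton-type solvers for these problems benefit from treating the flux as an independent unknown. In [2] this is done for a globally smoothed functional, and the flux iterates are kept strictly feasible. Hintermüller and Stadler [6] smooth only near the kink and allow infeasible flux iterates. To keep the Newton matrix positive definite, they apply two safeguards when assembling it: the flux is projected onto the feasible set, and certain off-diagonal entries are damped. Their main result, [6, Theorem 3.6], is that the safeguarded iteration converges locally at a superlinear rate.

The proof in [6] has several stages. The eigenvalues of the pixel blocks are computed, and the safeguarded matrices are shown to approach the unmodified ones along convergent sequences. The optimality system is then recognized as semismooth. Finally, two theorems of Sun and Han [11] are applied, one to obtain linear convergence and the other to improve it to superlinear convergence.

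Related methods have been developed for $L^1$ data terms [5], for Bingham flow [4], and for augmented Lagrangian subproblems [12]. A different iteration, based on the proximity operator, is analyzed in [1]. These works also use the semismooth framework [9], and they do not concern the damped iteration for $r>2$.

The purpose of this note is to prove the theorem of [6] directly, for all $2\le r<\infty$ and without strict complementarity. The key observation is that damping moves a block $X$ by at most $\|X-X^\top\|$. Since the blocks are symmetric at the solution, the effect of the safeguards is then bounded by the current distance to the solution, up to a Hölder exponent. Hence one step can be estimated on its own. There is no need to prove convergence first and the rate afterwards. The complete argument consists of Lemma 3.1, Theorem 3.2, and Corollary 3.3, and it quotes no result from the literature.

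Several ingredients are borrowed. The symmetry at the solution and the coercivity of the safeguarded matrix are observations of [6]. The determinant inequality in Lemma 3.1 is essentially the computation [6, (3.7)], which is used there for symmetric blocks only. The kink is handled as in the work of Kojima and Shindo [8]: a smooth piece selected near the solution is also valid at the solution. Estimating a perturbed Newton step through its Jacobian error is classical; a recent instance, for a lifted Newton method for $p$-Laplace problems, is [3]. We have not found the damping inequality, or the resulting rates for $r>2$, in earlier work.

Section 2 recalls the model. For completeness it also states the other convergence theorem of [6], on vanishing smoothing, for which Appendix A gives a short independent proof. Section 3 contains the algorithm and the main result. Variants used in implementations are discussed in section 4.

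Throughout, $2\le r<\infty$, $r^{-1}+s^{-1}=1$, and $\alpha>0$. For $w=(w_x,w_y)^\top\in\mathbb R^2$, $|w|_r$ is the $\ell_r$-norm. The Euclidean and spectral norms are written $\|\cdot\|$, and $|0|^0:=1$.

## 2. The dual problem and its regularization.

For $\gamma\ge0$ let
$$
\phi_\gamma(w)=\begin{cases}|w|_r-\gamma^{s-1}/s&\text{if } |w|_r^{r-1}\ge\gamma,\\[2pt] |w|_r^r/(r\gamma)&\text{otherwise,}\end{cases}
\qquad \kappa_\gamma=\frac{\gamma^{s-1}}{s\,\alpha^{s-1}}.
$$
Hölder's inequality and maximization over $|q|_s\in[0,\alpha]$ give
$$
\alpha\phi_\gamma(w)=\max_{|q|_s\le\alpha}\big(q^\top w-\kappa_\gamma|q|_s^s\big).\tag{2.1}
$$
In particular, $\phi_\gamma$ is convex. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $K\in\mathcal L(L^2(\Omega))$, $z\in L^2(\Omega)$, and $\mu>0$. The restoration problem is
$$
\min_{u\in H_0^1(\Omega)}\ \mathcal F(u)+\alpha\int_\Omega\phi_\gamma(\nabla u)\,dx,\qquad
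\mathcal F(u)=\frac\mu2\|\nabla u\|_{L^2}^2+\frac12\|Ku-z\|_{L^2}^2.\tag{$\mathcal P_\gamma$}
$$
Its objective is continuous and strongly convex, so there is a unique solution $\bar u_\gamma$. Put $\mathcal B=K^*K-\mu\Delta$ and $\|v\|_{\mathcal B}^2=\langle\mathcal Bv,v\rangle$, and let
$$
U(p)=\mathcal B^{-1}(K^*z+\operatorname{div}p),\qquad Q(p)=\tfrac12\|U(p)\|_{\mathcal B}^2,\qquad \mathcal C=\{p\in L^2(\Omega)^2:|p|_s\le\alpha\text{ a.e.}\}.
$$
Up to sign and an additive constant, the dual problem of [6] is
$$
\min_{p\in\mathcal C}\ Q(p)+\kappa_\gamma\|p\|_{L^s}^s,\qquad \|p\|_{L^s}^s=\int_\Omega|p|_s^s\,dx.\tag{$\mathcal P_\gamma^\star$}
$$
We write $\bar p_\gamma$ for its solution if $\gamma>0$, and $\bar p_0$ for the solution of $(\mathcal P_0^\star)$ with least $L^s$-norm. The following statement contains [6, Theorem 2.2]. It is proved in Appendix A and is not needed in section 3.

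**Theorem 2.1.** *As $\gamma\to0$, we have $\bar u_\gamma\to\bar u_0$ strongly in $H_0^1(\Omega)$ and $\bar p_\gamma\to\bar p_0$ strongly in $L^2(\Omega)^2$.*

## 3. The primal-dual iteration and its convergence.

From now on $\gamma>0$ is fixed and the problem is discrete, with $N$ pixels. The data are a linear map $\nabla:\mathbb R^N\to(\mathbb R^2)^N$, a matrix $B\in\mathbb R^{N\times N}$, and a vector $g\in\mathbb R^N$, which stand for the gradient, $\mathcal B$, and $K^*z$. As in [6], the only assumption is that $B$ is symmetric and positive definite.

For $w\in\mathbb R^2$ define
$$
\Lambda(w)=\operatorname{diag}(|w_x|^{r-2},|w_y|^{r-2}),\quad J(w)=\Lambda(w)w,\quad \eta(w)=|w|_r^{r-1},\quad m(w)=\max(\gamma,\eta(w)).
$$
Then $|J(w)|_s=\eta(w)$, and the derivatives are
$$
J'(w)=(r-1)\Lambda(w),\qquad \eta'(w)=(r-1)J(w)^\top/|w|_r\quad(w\ne0).\tag{3.1}
$$
Since $\phi_\gamma$ has gradient $J/m$, the discrete optimality system reads
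$$
B\bar u+\nabla^\top\bar p=g,\qquad m(\bar w_i)\,\bar p_i=\alpha J(\bar w_i)\quad(1\le i\le N),\qquad \bar w=\nabla\bar u.\tag{3.2}
$$
It has exactly one solution $(\bar u,\bar p)$, because eliminating $\bar p$ leaves the stationarity condition of the strongly convex function $\frac12u^\top Bu-g^\top u+\alpha\sum_i\phi_\gamma((\nabla u)_i)$. Note that $|\bar p_i|_s\le\alpha$ for all $i$.

### 3.1. The safeguarded Newton blocks.

Differentiating $\alpha J(w)-m(w)q$ with respect to $w$, on the branch $m=\gamma$ ($t=0$) or on the branch $m=\eta$ ($t=1$), gives the $2\times2$ matrix
$$
C_t(w,q)=\alpha J'(w)-t\,q\,\eta'(w).
$$
The last term is absent for $t=0$, and we require $w\neq0$ for $t=1$.

The first safeguard replaces $q$ by
$$
\pi q=\alpha q/\max(\alpha,|q|_s).
$$
The second replaces $X=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, where $a,d\ge0$, by
$$
X^+=\begin{pmatrix}a&\nu b\\ \nu c&d\end{pmatrix},\qquad
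\nu=\begin{cases}1&\text{if }(b+c)^2\le4ad,\\ 2\sqrt{ad}/|b+c|&\text{otherwise.}\end{cases}
$$
Since $\nu^2(b+c)^2\le4ad$, the symmetric part of $X^+$ is positive semidefinite.

**Lemma 3.1.** *Let $X=C_t(w,q)$ with $|q|_s\le\alpha$. Then the diagonal of $X$ is nonnegative, so that $X^+$ is defined, and*
$$
\|X^+-X\|\le\|X-X^\top\|.
$$

*Proof.* By (3.1),
$$
X=(r-1)(\alpha I-qv^\top)\Lambda(w),
$$
where $v=w/|w|_r$ if $t=1$ and $v=0$ if $t=0$. Hölder's inequality gives $|q_xv_x|+|q_yv_y|\le\alpha$. Thus $\alpha I-qv^\top$ has nonnegative diagonal and determinant $\alpha(\alpha-q^\top v)\ge0$. It follows that $a,d\ge0$ and $bc\le ad$.

There is nothing more to prove if $\nu=1$. If $\nu<1$, then
$$
(1-\nu)^2(b+c)^2\le(1-\nu^2)(b+c)^2=(b+c)^2-4ad\le(b-c)^2,
$$
and therefore
$$
\|X^+-X\|=(1-\nu)\max(|b|,|c|)=\tfrac12(1-\nu)\big(|b+c|+|b-c|\big)\le|b-c|=\|X-X^\top\|.\qquad\blacksquare
$$

### 3.2. Algorithm.

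One iteration maps $(u,p)\in\mathbb R^N\times(\mathbb R^2)^N$ to $(\hat u,\hat p)$ as follows. The map $J$ is applied pixel by pixel.

**Algorithm.**

1. Put $w=\nabla u$. Set $t_i=1$ if $\eta(w_i)\ge\gamma$, and $t_i=0$ otherwise.
2. Form the block diagonal matrices
$$
M=\operatorname{diag}\big(m(w_i)I\big),\qquad C=\operatorname{diag}\big(C_{t_i}(w_i,p_i)\big),\qquad C^+=\operatorname{diag}\big(C_{t_i}(w_i,\pi p_i)^+\big).
$$
3. With $H^+=B+\nabla^\top M^{-1}C^+\nabla$, solve
$$
H^+\delta=g-Bu-\alpha\nabla^\top M^{-1}J(w).\tag{3.3}
$$
4. Update
$$
\hat u=u+\delta,\qquad \hat p=M^{-1}\big(\alpha J(w)+C\nabla\delta\big).\tag{3.4}
$$

This is the algorithm of [6, section 3.2], with the unknowns ordered by pixel. Indeed, the safeguards leave a block unchanged if $t_i=0$ or if condition (C) of [6] holds, so no case distinction is needed. Equation (3.3) is the reduced Newton equation, and the formula for $\hat p$ is the second row of the Newton system [6, (3.2)].

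Each block of $M^{-1}C^+$ has a positive semidefinite symmetric part. Hence $v^\top H^+v\ge v^\top Bv$ for all $v$. The iteration is therefore defined everywhere, and
$$
\|(H^+)^{-1}\|\le\|B^{-1}\|,\qquad \|M^{-1}\|\le1/\gamma.\tag{3.5}
$$

### 3.3. Convergence analysis.

Let $\theta=r-2$ if $2<r<3$, and $\theta=1$ otherwise. By (3.1), $J'$ is locally Hölder continuous with exponent $\theta$, and $\eta'$ is locally Lipschitz continuous away from the origin.

**Theorem 3.2.** *For every $R>0$ there exist $\rho\in(0,1]$ and $L>0$ such that*
$$
\|\hat u-\bar u\|+\|\hat p-\bar p\|\le L\big(\|u-\bar u\|^\theta+\|p-\bar p\|\big)\,\|u-\bar u\|\tag{3.6}
$$
*whenever $\|u-\bar u\|\le\rho$ and $\|p-\bar p\|\le R$.*

*Proof.* Set
$$
e=u-\bar u,\qquad \varepsilon=\|e\|^\theta+\|p-\bar p\|,\qquad y=\alpha J(w)-M\bar p.
$$
By the first equation in (3.2), the right-hand side of (3.3) equals $-Be-\nabla^\top M^{-1}y$. Since $\hat u-\bar u=e+\delta$, equations (3.3) and (3.4) become
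$$
\begin{aligned}
H^+(\hat u-\bar u)&=\nabla^\top M^{-1}(C^+\nabla e-y),\\
M(\hat p-\bar p)&=(y-C\nabla e)+C\nabla(\hat u-\bar u).
\end{aligned}\tag{3.7}
$$
We shall find a block diagonal matrix $S=O(1)$ such that
$$
y=S\nabla e+O(\|e\|^{1+\theta}),\qquad C=S+O(\varepsilon),\qquad C^+=S+O(\varepsilon),\tag{3.8}
$$
with constants independent of $(u,p)$. This suffices. By (3.5), the first line of (3.7) then gives $\hat u-\bar u=O(\varepsilon\|e\|)$. Since $\varepsilon\le1+R$, we have $C=O(1)$, and the second line gives $\hat p-\bar p=O(\varepsilon\|e\|)$.

To prove (3.8), fix a pixel $i$ and write $t=t_i$. For small $\rho$, the numbers $\eta(w_i)-\gamma$ and $\eta(\bar w_i)-\gamma$ cannot have strictly opposite signs. Thus $\eta(\bar w_i)\ge\gamma$ if $t=1$, and $\eta(\bar w_i)\le\gamma$ if $t=0$. In both cases,
$$
m(w_i)-m(\bar w_i)=t\big(\eta(w_i)-\eta(\bar w_i)\big).
$$
Moreover, $\bar w_i\neq0$ if $t=1$, so we may define
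$$
S_i=C_t(\bar w_i,\bar p_i).
$$
This block takes at most two values as $u$ varies. It is symmetric, because $J'$ is diagonal and, for $t=1$, both $\bar p_i$ and $\eta'(\bar w_i)^\top$ are multiples of $J(\bar w_i)$.

The second equation in (3.2) and Taylor's formula give the first relation in (3.8):
$$
y_i=\alpha\big(J(w_i)-J(\bar w_i)\big)-t\big(\eta(w_i)-\eta(\bar w_i)\big)\bar p_i=S_i(w_i-\bar w_i)+O(\|e\|^{1+\theta}).
$$
The regularity of $J'$ and $\eta'$ also gives
$$
C_t(w_i,q)=S_i+O\big(\|e\|^\theta+\|q-\bar p_i\|\big)\qquad\text{for all }q\in\mathbb R^2.
$$
Taking $q=p_i$ yields the second relation. Next, since $|\bar p_i|_s\le\alpha$,
$$
|\pi p_i-p_i|_s=\max(0,|p_i|_s-\alpha)\le|p_i-\bar p_i|_s .
$$
Hence $X=C_t(w_i,\pi p_i)$ satisfies $X=S_i+O(\varepsilon)$ as well. By Lemma 3.1 and the symmetry of $S_i$,
$$
\|X^+-X\|\le\|X-X^\top\|\le2\|X-S_i\|=O(\varepsilon),
$$
which proves the third relation. As there are finitely many pixels, $\rho$ and the constants can be chosen independently of $i$. ∎

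Let $(u^k,p^k)$ denote the iterates, and put $E_k=\|u^k-\bar u\|+\|p^k-\bar p\|$. The next result contains [6, Theorem 3.6].

**Corollary 3.3.** *Let $R>0$. If $\|p^0-\bar p\|\le R$ and $u^0$ is sufficiently close to $\bar u$, depending on $R$, then $E_k\to0$. Moreover, with $L$ as in Theorem 3.2, for all $k\ge1$,*
$$
E_{k+1}\le2L\,E_k^{1+\theta},\qquad \|u^{k+1}-\bar u\|\le2L\,E_k^\theta\,\|u^k-\bar u\|.\tag{3.9}
$$
*Thus $(u^k,p^k)$ converges with Q-order at least $1+\theta$, and $u^k$ converges Q-superlinearly.*

*Proof.* Choose $0<\sigma\le\min(\rho,R)$ with $2L\sigma^\theta\le\frac12$. If $E_k\le\sigma$, then (3.6) gives (3.9), and hence $E_{k+1}\le E_k/2$. It remains to start the induction. By (3.6), $E_1\le L(1+R)\|u^0-\bar u\|$, which is at most $\sigma$ when $u^0$ is close enough to $\bar u$. ∎

The corollary covers the initialization $p^0=0$ used in the experiments of [6]. Its second inequality bounds the purely primal error quotient that is monitored there.

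**Remark 3.4.** For $2<r<3$ the exponent $\theta$ in (3.6) cannot be increased in general. Let $g=0$, so that $\bar u=0$ and $\bar p=0$. Take $p=0$ and $u=\tau v$ with $\nabla v\neq0$. For small $\tau>0$ all $t_i$ vanish, and (3.7) reads
$$
H^+\hat u=(r-2)\,\alpha\gamma^{-1}\tau^{r-1}\,\nabla^\top J(\nabla v).
$$
The last vector is nonzero, since its scalar product with $v$ is $\sum_i|(\nabla v)_i|_r^r$. Since $H^+\to B$ as $\tau\to0$, the norm of $\hat u$ is of exact order $\tau^{r-1}$.

**Remark 3.5.** The proof of [6, Lemma 3.5] uses that the damping factors tend to one. This can fail for $r>2$ at edges parallel to an axis. If $\gamma<1$, $w_i=\bar w_i=(1,0)^\top$, and $p_i=(\alpha,\tau)^\top$, then the projected block has $b=d=0$ and $c\ne0$. Hence $\nu=0$ for every $\tau\neq0$, although $p_i\to\bar p_i$ as $\tau\to0$. Lemma 3.1 avoids this issue by estimating the entries instead of $\nu$. The conclusion of [6, Lemma 3.5] remains correct, by (3.8).

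## 4. Remarks on the implementation.

The proof of Theorem 3.2 uses the matrices $C$ and $C^+$ only through (3.5) and (3.8). It therefore applies unchanged if the dual update (3.4) is formed with $C^+$ in place of $C$. It also applies if $C^+$ is replaced by its symmetric part, which permits the use of conjugate gradients: the quadratic form of $H^+$ stays the same, and (3.8) persists because $S$ is symmetric.

If (3.3) is solved only up to a residual $\zeta$, then $\zeta$ enters the first line of (3.7) additively, and the right-hand side of (3.6) increases by $O(\|\zeta\|)$.

Like [6, Theorem 3.6], these results are local and concern full steps. The constants depend on $\gamma$, on the discretization, and on the solution. We make no claim about line searches or mesh independence.

## Appendix A. Proof of Theorem 2.1.

The argument is the classical one for Tikhonov regularization; see [7] for a similar use with dual variables of TV problems.

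The set $\mathcal C$ is convex and weakly compact in $L^2(\Omega)^2$. The functionals $Q$ and $\|\cdot\|_{L^s}^s$ are convex and continuous on this space, and the latter is strictly convex. Hence $\bar p_\gamma$ exists and is unique for every $\gamma\ge0$, with the least-norm convention for $\gamma=0$.

We first show that $u:=U(\bar p_\gamma)$ equals $\bar u_\gamma$. Since $Q'(p)q=-(q,\nabla U(p))_{L^2}$, the optimality condition for $\bar p_\gamma$ says that $\bar p_\gamma$ maximizes $(q,\nabla u)_{L^2}-\kappa_\gamma\|q\|_{L^s}^s$ over $q\in\mathcal C$. By (2.1), the maximum is $\alpha\int_\Omega\phi_\gamma(\nabla u)\,dx$. Also, by the definition of $U$, the function $u$ minimizes $\mathcal F(v)+(\bar p_\gamma,\nabla v)_{L^2}$. Thus, for every $v\in H_0^1(\Omega)$,
$$
\begin{aligned}
\mathcal F(v)+\alpha\int_\Omega\phi_\gamma(\nabla v)\,dx
&\ge\mathcal F(v)+(\bar p_\gamma,\nabla v)_{L^2}-\kappa_\gamma\|\bar p_\gamma\|_{L^s}^s\\
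&\ge\mathcal F(u)+\alpha\int_\Omega\phi_\gamma(\nabla u)\,dx,
\end{aligned}
$$
and so $u=\bar u_\gamma$.

Now expand the quadratic functional $Q$ about $\bar p_0$, which minimizes it over $\mathcal C$, and use the optimality of $\bar p_\gamma$. This gives
$$
\tfrac12\|\bar u_\gamma-\bar u_0\|_{\mathcal B}^2\le Q(\bar p_\gamma)-Q(\bar p_0)\le\kappa_\gamma\big(\|\bar p_0\|_{L^s}^s-\|\bar p_\gamma\|_{L^s}^s\big).
$$
Since $\kappa_\gamma\to0$, we obtain $\bar u_\gamma\to\bar u_0$ in $H_0^1(\Omega)$. We also obtain $Q(\bar p_\gamma)\to Q(\bar p_0)$ and $\|\bar p_\gamma\|_{L^s}\le\|\bar p_0\|_{L^s}$.

By weak lower semicontinuity, every weak cluster point of $\bar p_\gamma$ solves $(\mathcal P_0^\star)$ and has $L^s$-norm at most $\|\bar p_0\|_{L^s}$. It therefore equals $\bar p_0$, and $\bar p_\gamma\rightharpoonup\bar p_0$ in $L^2$ and in $L^s$. Together with the norm bound, uniform convexity of $L^s$ makes the convergence strong in $L^s$. The pointwise bound $|\bar p_\gamma|_s\le\alpha$ then makes it strong in $L^2$. ∎
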